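# Fixed Sensing Schedules Match Belief-Dependent Macro-Actions in POMDPs with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

Flaspohler, Roy and Fisher [4] let the belief decide how long each open-loop macro-action runs, and hence when the next observation is made. This paper asks how much that freedom can be worth. If a policy makes $m$ observations at times of its own choosing, how many observation times, fixed before execution, are needed to do as well?

Listing every time at which the policy might observe can take exponentially many. We show that in a POMDP with $n$ states, polynomially many in $m$ suffice, whatever the horizon, the actions and the sensor. Up to a factor $n^{O(\log n)}$, the best possible degree is the Bell number $B_n=n^{(1-o(1))n}$, which counts the partitions of the state space. When actions do not move the hidden state, the degree falls to $\Theta(n)$.

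Section A states the results and describes the construction. Section B proves the general upper bound. Section C treats passive and contractive dynamics. Section D proves the lower bounds.

## A Sensing Schedule Generation

### A.1 Setting and Results

Consider a finite POMDP $(\mathcal S,\mathcal A,T,R,\mathcal Z,O,b_0,H,\gamma)$ with $|\mathcal S|=n\ge2$, rewards in $[0,1]$ and $0<\gamma\le1$. The matrices $T_a$ are row-stochastic, and $T_w$ denotes their product along a word $w$ of actions. Put

$$H_\gamma=\sum_{t=0}^{H-1}\gamma^t,\qquad g_t=\gamma^{t-1}/H_\gamma\ \ (1\le t\le H),\qquad g_t=0\ \ (t>H).$$

At step $t$ the agent chooses $a_t$ and decides whether the step is closed-loop. It earns the unobserved reward $g_tR(S_{t-1},a_t)$, and the state moves to $S_t\sim T_{a_t}(S_{t-1},\cdot)$. On a closed-loop step it also receives $z_t\sim O(\cdot\mid S_t,a_t)$. With this normalization all values lie in $[0,1]$.

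We count the closed-loop step that ends a macro-action as its last letter. A deterministic policy is then a tree with a word at each node and an observation on each edge. Leaf words are entirely open-loop.

Let $V^{(m)}$ be the best value attainable with at most $m$ closed-loop steps on every run. For a *schedule* $\Sigma\subseteq\{1,\dots,H\}$, let $V^\Sigma$ be the best value attainable when closed-loop steps must lie in $\Sigma$. In both cases actions may depend on past observations, and a deterministic policy is optimal.

Let $N(n,m,\epsilon)$ be the least $N$ such that every $n$-state POMDP has a schedule with $|\Sigma|\le N$ and $V^\Sigma\ge V^{(m)}-\epsilon$. Define

$$\deg(n)=\sup_{0<\epsilon<1}\ \limsup_{m\to\infty}\frac{\log(1+N(n,m,\epsilon))}{\log m}.$$

**Theorem 1** *For each $n$ there is a constant $C_n$ such that, for all $m\ge1$ and $0<\epsilon<1$,*

$$N(n,m,\epsilon)\le\big(C_n\,m^{n+5}/\epsilon^{n+4}\big)^{B_{n+1}}.$$

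*The schedule can be chosen independently of the reward, the sensor and the initial belief.*

**Theorem 2** *For each sufficiently large $n$ there are $d\ge B_n\,n^{-O(\log n)}$ and $c_n>0$ such that $N(n,m,\epsilon)\ge c_nm^d$ for $\epsilon=1/(128n^3)$ and all large $m$. For $\epsilon=1/100$ the same holds with $d=2^{\Omega(n)}$. Two observation symbols suffice.*

Since $B_{n+1}\le(n+1)B_n$, the two theorems give

$$B_n\,n^{-O(\log n)}\le\deg(n)\le(n+1)(n+5)B_n .$$

Call a POMDP *passive* if $T_a$ does not depend on $a$, as in monitoring and prediction. Define $\deg_{\rm pas}(n)$ by restricting to these models.

**Theorem 3** *For every $n\ge2$, $\ \lfloor n/2\rfloor\le\deg_{\rm pas}(n)\le2n+1$.*

Theorem 1 also covers a policy that makes $\bar m$ observations in expectation. By Markov's inequality, cutting it off after $\lceil\bar m/\epsilon\rceil$ observations loses at most $\epsilon$. Any regret guarantee for the value-of-information policies of [4] therefore passes to a fixed schedule of size polynomial in $\bar m/\epsilon$, at an extra loss of $2\epsilon$.

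Adaptive observation times are studied in [6,10], and selective open-loop planning has been developed further in [8,11]. Periodic and pre-scheduled observations are studied in [12,15]. Krause and Guestrin [9] come closest to our comparison: they optimize both fixed observation sets and conditional plans on uncontrolled chains. For general POMDPs, we know of no earlier worst-case comparison beyond the immediate bound $|\Sigma|\le\min\{H,\sum_{i<m}|\mathcal Z|^i\}$.

### A.2 Pauses and Padding

We lengthen each macro-action until its duration is a small multiple of one of a few base durations. The model need not have an idle action, so idle time must be built from the available dynamics.

A *pattern* $\theta$ is a nonempty family of disjoint nonempty subsets of $\mathcal S$. There are $B_{n+1}-1$ patterns. A word $v$ is a *$(\theta,\xi)$-pause* if

$$T_v(x,D)\ge1-\xi\qquad\text{for all }D\in\theta\text{ and }x\in D .$$

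Under concatenation, the tolerances $\xi$ add. Fix the parameters

$$\delta=\frac{\epsilon}{12m},\quad F=(n+1)^{n+1},\quad\kappa=4F,\quad\eta=\frac\delta\kappa,\quad K=\Big\lceil\frac{2n^3}{\delta^3\eta^{n+1}}\Big\rceil,\quad H'=\min\Big\{H,\Big\lceil\frac{2H_\gamma}\epsilon\Big\rceil\Big\}.$$

A pattern $\theta$ *admits* an integer $p\ge1$ if every residue class modulo $p$ contains the length of some $(\theta,\delta)$-pause of length at most $\kappa p$. Every pattern admits $1$, using the empty word.

**Algorithm 1** Schedule Generation

1. For each pattern $\theta$, let $p_\theta$ be the largest $p\le\max\{1,2H'/K\}$ that it admits.
2. Return the set $\Sigma$ of all $t\in\{1,\dots,H\}$ of the form $c_0+\sum_\theta c_\theta p_\theta$, with integer coefficients in $[0,2FKm]$.

**Algorithm 2** Macro-Action Padding

1. Truncate the given policy tree after $H'$ steps.
2. For each non-leaf word of length $L\ge2FK$, apply Lemma 1 below to its value-to-go vectors under the truncated policy. This gives a pattern $\theta$ and a position $s$.
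3. After the $s$-th letter, insert a $(\theta,\delta)$-pause $v$ with $|v|\equiv-L\pmod{p_\theta}$ and $|v|\le\kappa p_\theta$.

The inserted pause may be unrelated to the macro-action and far longer than it. This is what lets all macro-actions with the same pattern share one base duration.

## B Analysis

### B.1 Finding a Place to Pause

The first lemma shows that every long macro-action can be interrupted somewhere. It is a quantitative relative of the decomposition of finite non-homogeneous chains into nearly separated classes, due to Blackwell [1] and developed by Sonin [13]. Repeating a factor between positions of equal type is a standard device for finite monoids [7].

For a word $a_1\cdots a_L$, write $T_{t,t'}=T_{a_{t+1}}\cdots T_{a_{t'}}$. Vector inequalities are entrywise.

**Lemma 1** *Let $L\ge2FK$ and $\ell=\lfloor L/K\rfloor$. Suppose $\alpha_0,\dots,\alpha_L\in[0,1]^{\mathcal S}$ satisfy $\alpha_{t-1}\ge T_{a_t}\alpha_t$. Then there are a pattern $\theta$ and a set $I\subseteq\{0,\dots,L\}$, of diameter at most $\ell$ and size at least $(\ell+1)/F$, such that:*

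*(i) for $t<t'$ in $I$, the word $a_{t+1}\cdots a_{t'}$ is a $(\theta,\eta)$-pause;*

*(ii) with $s=\min I$, every $(\theta,\delta)$-pause $v$ satisfies $T_{0,s}T_v\alpha_s\ge T_{0,s}\alpha_s-5\delta$.*

*Proof.* Run the chain $X_t$ along the word from a uniform initial state. Then $Y_t=\alpha_t(X_t)$ is a supermartingale in $[0,1]$. With $\phi(t)=\mathbb E(1-Y_t)^2$, for $t\le e$ we have

$$\mathbb E(Y_e-Y_t)^2=\phi(e)-\phi(t)-2\,\mathbb E[(1-Y_t)(Y_t-Y_e)]\le\phi(e)-\phi(t).$$

Thus $\phi$ is nondecreasing, with values in $[0,1]$. On one of $K$ consecutive intervals of length $\ell$, say $[e-\ell,e]$, it increases by at most $1/K$. Hence, from every fixed initial state $x_0$,

$$\mathbb E_{x_0}(Y_e-Y_t)^2\le n/K\qquad(e-\ell\le t\le e).\tag{1}$$

Sort the states by $\alpha_e$, and cut the list wherever consecutive values differ by more than $\delta/n$. This gives at most $n$ groups $G_c$. Values within a group differ by at most $\delta$, and values in different groups differ by more than $\delta/n$. Put

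$$\zeta_t(x)=1-\max_cT_{t,e}(x,G_c).$$

Two independent draws from $T_{t,e}(x,\cdot)$ fall in different groups with probability at least $\zeta_t(x)$. So $\operatorname{Var}(Y_e\mid X_t=x)\ge\delta^2\zeta_t(x)/(2n^2)$. Since $Y_t$ is a function of $X_t$, Eq. 1 gives

$$\mathbb E_{x_0}\zeta_t(X_t)\le\frac{2n^3}{\delta^2K}\le\delta\eta^{n+1}.\tag{2}$$

For each $t\in[e-\ell,e]$, one of the intervals $(\eta^{j+1},\eta^j]$, $1\le j\le n+1$, contains none of the $n$ numbers $\zeta_t(x)$. Choose such a $j=j(t)$. Because $\eta<1/2$,

$$D_c(t):=\{x:T_{t,e}(x,G_c)\ge1-\eta^{j}\}=\{x:T_{t,e}(x,G_c)\ge1-\eta^{j+1}\},\tag{3}$$

and these sets are disjoint for different $c$.

The tuple $(j(t),(D_c(t))_c)$ takes at most $(n+1)(n+1)^n=F$ values. Let $I$ be the set of times at which it takes its most frequent value $(j,(D_c)_c)$, and let $\theta$ consist of the nonempty $D_c$. By Eq. 2 and Markov's inequality,

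$$\mathbb P_{x_0}\Big(X_s\notin\bigcup_cD_c\Big)=\mathbb P_{x_0}\big(\zeta_s(X_s)>\eta^j\big)\le\delta.\tag{4}$$

In particular, $\theta$ is nonempty.

For (i), take $t<t'$ in $I$ and $x\in D_c$. The two descriptions in Eq. 3 give

$$\eta^{j+1}\ge1-T_{t,e}(x,G_c)=\sum_yT_{t,t'}(x,y)\big(1-T_{t',e}(y,G_c)\big)\ge\eta^j\,T_{t,t'}(x,\mathcal S\setminus D_c).$$

Dividing by $\eta^j$ proves (i).

For (ii), let $y_c=\min_{G_c}\alpha_e$. On $D_c$ we have

$$y_c-\eta\le T_{s,e}\alpha_e\le y_c+\delta+\eta,\qquad\alpha_s\ge T_{s,e}\alpha_e .$$

A $(\theta,\delta)$-pause started in $D_c$ ends there with probability at least $1-\delta$. Therefore, on $D_c$,

$$T_v\alpha_s\ge y_c-\eta-\delta\ge T_{s,e}\alpha_e-3\delta .$$

Using Eq. 4, then Eq. 1 with $\sqrt{n/K}\le\delta$,

$$\mathbb E_{x_0}[(T_v\alpha_s)(X_s)]\ge\mathbb E_{x_0}Y_e-4\delta\ge\mathbb E_{x_0}Y_s-5\delta .$$

This is (ii). □

### B.2 Adjusting Macro-Action Lengths

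We need to adjust lengths exactly, using a number of factors that does not grow with the horizon. The Cauchy–Davenport theorem [14] provides this. It states that $|J+J'|\ge\min\{p,|J|+|J'|-1\}$ for nonempty $J,J'\subseteq\mathbb Z/p\mathbb Z$ with $p$ prime.

**Lemma 2** *The pattern in Lemma 1 admits a prime $p$ with $L/K<p\le2L/K$. Consequently, if $L\le H'$, then $L<Kp_\theta$ and $p_\theta\le2H'/K$.*

*Proof.* By Bertrand's postulate, choose a prime $\ell<p\le2\ell$. The elements of $J=I-s\subseteq[0,\ell]$ are distinct modulo $p$. Each is the length of a $(\theta,\eta)$-pause, by Lemma 1(i). Since $\ell\ge2F$, we have $|J|-1\ge\ell/(2F)$.

The $\kappa$-fold sumset of $J$ modulo $p$ therefore has at least $\min\{p,\kappa(|J|-1)+1\}=p$ elements. So every residue is attained by concatenating $\kappa$ of these pauses. The concatenation has tolerance $\kappa\eta=\delta$ and length at most $\kappa p$. □

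### B.3 Value Error and Schedule Size

**Lemma 3** *On a policy with at most $m$ closed-loop steps per run, Algorithm 2 loses at most $\epsilon$ in value.*

*Proof.* If $H'<H$, truncation loses at most $\sum_{t>H'}g_t\le\gamma^{H'}$. Since $H_\gamma\ge H'\gamma^{H'}$, this is at most $\epsilon/2$.

For a node $u$, let $\alpha^u_t(x)$ be the expected remaining reward of the truncated policy, from state $x$ after $t$ letters of that node's word. At the end of the word, this expectation includes the pending observation. Rewards are nonnegative, so these vectors satisfy the hypothesis of Lemma 1. Also $|I|\ge2$ gives $s<L$, so padding leaves the closed-loop letter last.

First pay the padded policy *nominally*: original actions keep their original weights, and inserted actions earn nothing. Let $\beta^u$ be its nominal value vector from the start of $u$. We claim that

$$\beta^u\ge\alpha_0^u-5\delta i\tag{5}$$

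whenever at most $i$ observations remain. This holds at leaves. At any other node, the induction hypothesis shows that padding the children costs at most $5\delta(i-1)$, from every state. By Lemma 1(ii), the pause at the node itself costs at most $5\delta$ more. This proves Eq. 5.

It remains to account for delay. Since $H'\le3H_\gamma/\epsilon$, each inserted pause has length at most

$$\kappa p_\theta\le\frac{6\kappa H_\gamma}{\epsilon K}\le\delta H_\gamma .$$

Every original action is thus delayed by at most $h=\lfloor m\delta H_\gamma\rfloor$ steps. The weights are nonincreasing, so on each run the true reward falls short of the nominal reward by at most

$$\sum_t(g_t-g_{t+h})\le hg_1\le m\delta .$$

This includes actions pushed past the horizon. If the padded policy finishes early, it continues arbitrarily in open loop. The total loss is at most $\epsilon/2+6m\delta=\epsilon$. □

*Proof of Theorem 1.* Apply Algorithm 2 to a policy attaining $V^{(m)}$. An unpadded non-leaf word has length less than $2FK$. By Lemma 2, a padded word has length $cp_\theta$ for an integer $c\le K+\kappa\le2FK$.

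Each observation time is a sum of at most $m$ such lengths, so it lies in the schedule of Algorithm 1. Lemma 3 gives $V^\Sigma\ge V^{(m)}-\epsilon$. Finally,

$$|\Sigma|\le(2FKm+1)^{B_{n+1}},\qquad K=O_n\big((m/\epsilon)^{n+4}\big),$$

and Algorithm 1 does not use $R$, $O$ or $b_0$. □

## C Macro-actions under Passive or Contractive Dynamics

With a single transition matrix $T$, the base durations can be indexed by eigenvalues instead of patterns. Constants in this section depend only on $n$.

### C.1 Time Scales of One Transition Matrix

Let $\omega=n!$ and $P=T^\omega$, and let $\|\cdot\|$ be the maximum absolute row sum. The *rate* of an eigenvalue $\lambda$ of $P$ is $\nu(\lambda)=\log(1/|\lambda|)\in[0,\infty]$.

**Lemma 4** *There is $C\ge1$ with the following property. Suppose $u\ge1$, $U\ge Cu$, and every eigenvalue of $P$ has rate at least $1/u$ or at most $1/U$. Then, for all integers $\ell,j\ge0$,*

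$$\|P^{\ell+j}-P^\ell\|\le C\big(e^{-\ell/(Cu)}+j/U\big).$$

*Proof.* We first derive a weak form of the sector bound of Dmitriev and Dynkin [3]. The eigenvalues of $n\times n$ stochastic matrices form a compact set. By Perron–Frobenius, it meets the unit circle only at roots of unity of order at most $n$. So there is $c>0$ such that every $\mu$ in this set with $|\mu^\omega|\ge e^{-c}$ has $\operatorname{Re}\mu^\omega>0$.

Apply this to the matrices $T^t$. An eigenvalue $\lambda$ of $P$ with rate $\nu\le c$ has $\operatorname{Re}\lambda^t>0$ for all integers $1\le t\le c/\nu$. By induction, $t|\operatorname{Arg}\lambda|<\pi/2$ for these $t$. Hence

$$|\operatorname{Log}\lambda|\le(1+\pi/c)\,\nu.\tag{6}$$

Call an eigenvalue *slow* if its rate is at most $1/U$, and *fast* otherwise. Let $E$ be the spectral projection onto the slow eigenvalues. Put $h_1=\lceil2u\rceil$ and $h_2=\lfloor U/(5+5\pi/c)\rfloor$. For large $C$ we have $h_1\le h_2$ and $1/U\le c$.

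For $h\in\{h_1,h_2\}$, fast eigenvalues satisfy $|\lambda^h|\le1/4$. By Eq. 6, slow ones satisfy $|h\operatorname{Log}\lambda|\le1/5$, so $|\lambda^h-1|\le1/4$. The circles $|z|=1/2$ and $|z-1|=1/2$ are therefore at distance at least $1/4$ from the spectrum of $P^h$. Since $P^h$ is stochastic, Cramer's rule bounds its resolvent on both circles by a constant.

The holomorphic functional calculus gives

$$P^{h_1t}(I-E)=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}z^t(z-P^{h_1})^{-1}\,dz,$$

$$(P^j-I)E=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(z^{j/h_2}-1)(z-P^{h_2})^{-1}\,dz .$$

The second identity uses the principal branch, for which $(z^{h_2})^{j/h_2}=z^j$ near every slow eigenvalue. The first matrix has norm $O(2^{-t})$. For $j\le h_2$, the second has norm $O(j/h_2)$. The result then follows from

$$P^{\ell+j}-P^\ell=P^\ell(P^j-I)E+(P^j-I)P^\ell(I-E).$$

For $j>h_2$, the trivial bound $2$ suffices. □

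### C.2 Rounding to the Time Scales

*Proof of the upper bound in Theorem 3.* List the numbers $1$ and $H_\gamma$, together with all reciprocal rates between them, as $1=\rho_0<\dots<\rho_r=H_\gamma$. Since $P$ has an eigenvalue of rate zero, $r\le n$.

Choose $\Lambda=O(\log(1/\delta))$, with $\Lambda\ge C$, so that $Ce^{-\lfloor L/\omega\rfloor/(Cu)}\le\delta$ whenever $u\ge1$ and $L\ge\Lambda u$. For $1\le i\le r$, put

$$p_i=\omega\max\{1,\lfloor\delta\rho_i/(C\omega)\rfloor\}\ge\delta\rho_i/(2C).$$

Truncate the policy after $H'$ steps and consider a non-leaf word of length $L$. Let $i\ge1$ be the largest index with $\min\{L,\rho_i\}\ge\Lambda\rho_{i-1}$, and set $i=0$ if there is none. For every $i'>i$, we have $\min\{L,\rho_{i'}\}\le\Lambda\min\{L,\rho_{i'-1}\}$. Since $L\le3H_\gamma/\epsilon$,

$$L\le(3/\epsilon)\min\{L,H_\gamma\}\le(3/\epsilon)\Lambda^n\rho_i.\tag{7}$$

If $i=0$, leave the word alone. Otherwise repeat its last action $\omega j$ more times before observing, where $0\le\omega j<p_i$ and $p_i$ divides $\omega\lfloor L/\omega\rfloor+\omega j$. Then $\omega j\le\delta\rho_i/C\le\delta H_\gamma$.

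Lemma 4, with $u=\rho_{i-1}$ and $U=\rho_i$, gives $\|T^{L+\omega j}-T^L\|\le2\delta$. So the nominal loss at the node is at most $2\delta$. The proof of Lemma 3 now bounds the total loss by $\epsilon$.

By Eq. 7, every observation time has the form $c_0+\sum_{i=1}^rc_ip_i$, with nonnegative integers

$$c_0=O(m\Lambda^n/\epsilon),\qquad c_i=O(m^2\Lambda^n/\epsilon^2).$$

There are $O\big((m/\epsilon)^{2n+1}\Lambda^{n(n+1)}\big)$ such times. □

### C.3 A Note on Contractive Dynamics

The analysis in [4] uses a coefficient $k$ such that every open-loop step multiplies the $\ell_1$ distance between two beliefs by at most $k$. For fixed $k<1$, the overhead is only linear.

**Lemma 5** *Under $k$-contractive dynamics with $k<1$, a schedule of size at most $3m/(\epsilon^2(1-k))$ suffices.*

*Proof.* An agent with no observations can privately simulate a run of the optimal $m$-observation policy and play the simulated actions. Condition on the simulated observations before a macro-action starts. After $t$ of its steps, the laws of the real and simulated states are within $k^t$ in total variation. During the first macro-action they agree.

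The loss is therefore at most $m/((1-k)H_\gamma)$. If this is at most $\epsilon$, take $\Sigma=\emptyset$. Otherwise observe at each of the first $H'\le3H_\gamma/\epsilon<3m/(\epsilon^2(1-k))$ steps. □

## D Hard Instances

To force a large degree, we give many macro-actions very different durations and prevent each from serving as a pause for another.

The instance runs one of two hidden tests, and the agent cannot tell which. This device is familiar from finite-state verifiers [2]. One test enforces durations. The other forces the agent through a prescribed list of partitions, much as Fleischer and Kufleitner [5] force a deterministic automaton through a list of subsets.

### D.1 Setup and Parameters

Let $X=\{1,\dots,r\}$, with inner product $\langle f,f'\rangle=\frac1r\sum_xf(x)f'(x)$ and the corresponding norm. Take mean-zero functions $f_1,\dots,f_{d+1}:X\to[-1,1]$ that are rearrangements of one another, with $d\ge1$.

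Let $\Pi_j$ average over the level sets of $f_j$. It is both a stochastic matrix and an orthogonal projection. Assume that, for some $0<\Delta\le1$,

$$\|f_j-\Pi_if_j\|^2\ge\Delta\qquad(i\ne j).\tag{8}$$

Fix $m\ge512d/\Delta$ and put $q=64d/(\Delta m)\le1/8$. For a large integer $M$, set

$$\ell_j=M^{6(d+1-j)},\qquad\gamma=1,\qquad H=M\big(m(\ell_1+1)+d+1\big).$$

Below, $o(1)$ refers to $M\to\infty$ and is uniform over policies and schedules.

The states are $X\cup\{\textsf{cold},\textsf{warm},\textsf{go},\textsf{dead},\textsf{win}\}$. The last two are absorbing. The reward is $1$ in $\textsf{win}$ and $0$ elsewhere.

With probability $1/2$ the chain starts in $X$ with law $(1+f_1)/r$; this is the *partition test*. Otherwise it starts in $\textsf{cold}$; this is the *timing test*. The actions are as follows, with $1\le j\le d$.

| Action | From $x\in X$ | From $\textsf{cold}$, $\textsf{warm}$, $\textsf{go}$ |
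|---|---|---|
| $\texttt{wait}_j$ | Apply $\Pi_j$. | With probability $1/(M\ell_j)$, move to $\textsf{dead}$. Otherwise $\textsf{cold}$ becomes $\textsf{warm}$ with probability $M/\ell_j$ and else stays, $\textsf{warm}$ stays, and $\textsf{go}$ becomes $\textsf{dead}$. |
| $\texttt{toss}$ | Stay. | $\textsf{warm}$ becomes $\textsf{go}$ with probability $q$, and else $\textsf{cold}$. The other two become $\textsf{dead}$. |
| $\texttt{next}_j$ | Apply $\Pi_j$, then a permutation carrying $f_j$ to $f_{j+1}$. | $\textsf{go}$ becomes $\textsf{cold}$. The other two become $\textsf{dead}$. |
| $\texttt{end}$ | Move to $\textsf{win}$ with probability $(1+f_{d+1}(x))/2$, and else to $\textsf{dead}$. | $\textsf{cold}$ becomes $\textsf{win}$. The other two become $\textsf{dead}$. |

After a toss, the sensor emits $1$ in $\textsf{go}$, $0$ in $\textsf{cold}$, and a fresh Bernoulli($q$) bit elsewhere. After any other action it emits $0$.

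Every toss thus emits a Bernoulli($q$) bit, even conditionally on the whole hidden past. So the joint law of actions and emitted symbols is the same in both tests. It can be generated by drawing independent Bernoulli($q$) bits $\chi_t$ and emitting $\chi_t$ whenever step $t$ is a toss.

The *level* of a step is one plus the number of earlier $\texttt{next}$ actions. An action sequence is *legal* if it has a first $\texttt{end}$, which occurs at level $d+1$, and each earlier $\texttt{wait}_j$ or $\texttt{next}_j$ occurs at level $j$.

### D.2 The Cost of a Fixed Schedule

For a deterministic policy, let $Q$ be the probability, in the timing test, that its actions are legal and the chain reaches $\textsf{win}$.

**Lemma 6** *Every deterministic policy with value at least $V^{(m)}-\Delta/64$ has $Q\ge3/4-o(1)$.*

*Proof.* Put $\sigma=\|f_1\|^2$ and $W=(1+\sigma)/2$. In the partition test, the symbols carry no information about the state. Conditionally on them, the state law before $\texttt{end}$ is $(1+f)/r$, where $f$ has mean zero and no action increases $\|f\|$. The first $\texttt{end}$ wins with probability $(1+\langle f,f_{d+1}\rangle)/2$.

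During legal play, $f=f_j$ at level $j$, so a legal sequence wins with probability $W$. For an illegal sequence, consider its first violation.

- A wrongly indexed $\texttt{wait}$ or $\texttt{next}$ leaves $\|f\|^2\le\sigma-\Delta$, by Eq. 8. From then on, $\langle f,f_{d+1}\rangle\le(\|f\|^2+\sigma)/2\le\sigma-\Delta/2$.
- An $\texttt{end}$ at level $j\le d$ gives the same bound, because $\langle f_j,f_{d+1}\rangle=\langle\Pi_{d+1}f_j,f_{d+1}\rangle$.
- A sequence with no $\texttt{end}$ cannot win.

So an illegal sequence wins the partition test with probability at most $W-\Delta/4$. The value is at most the probability of winning. Averaging the two tests gives

$$\text{value}\le\frac{W+1}2-\frac\Delta8(1-Q).\tag{9}$$

Now consider the following policy. At level $j$, it repeats the macro-action $\texttt{wait}_j^{\ell_j}\,\texttt{toss}$ until it observes $1$, and then plays $\texttt{next}_j$. After level $d$ it plays $\texttt{end}$. It gives up if it would need more than $m$ tosses.

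The number of tosses needed has mean $d/q$, so it gives up with probability at most $\Delta/64$. In the timing test, each waiting phase fails to end in $\textsf{warm}$ with probability at most $e^{-M}+1/M$. The policy finishes within $H/M$ steps. Hence

$$V^{(m)}\ge\frac{W+1}2-\frac\Delta{64}-o(1).$$

Comparing with Eq. 9 gives $1-Q\le1/4+o(1)$. □

**Lemma 7** *Every deterministic policy confined to a schedule $\Sigma$ has $Q\le|\Sigma|q^d+q+o(1)$.*

*Proof.* Work in the timing test. For each $j\le d$, discard three events:

1. The chain is still unabsorbed after $M^2\ell_j$ uses of $\texttt{wait}_j$. This has probability at most $e^{-M}$.
2. There are at least $M$ tosses at level $j$, and the first $M$ emit $0$. This has probability at most $(1-q)^M$.
3. A $\texttt{wait}_j$ moves $\textsf{cold}$ to $\textsf{warm}$ within $\ell_j/M^3$ steps after one of the first $M$ tosses at level $j$. This has probability at most $M(\ell_j/M^3)(M/\ell_j)=1/M$.

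Their total probability is $o(1)$.

Consider a remaining run that is legal and wins. Every toss before the first $\texttt{end}$ is made from $\textsf{warm}$. At level $j\le d$, exactly one toss emits $1$, and it is followed immediately by $\texttt{next}_j$. Call its time $t_j$.

Level $j$ has at most $M$ tosses, and consecutive ones are more than $\ell_j/M^3$ steps apart. The level lasts at most $2M^2\ell_j$ steps. Thus, for large $M$,

$$0\le t_d-t_j\le1+\sum_{i=j+1}^d2M^2\ell_i\le\ell_j/M^3 .$$

Fix a time $t$. If $t_d=t$, then $t_j$ is the only level-$j$ toss in the window $[t-\ell_j/M^3,t]$. So, for every $j$, the first level-$j$ toss in this fixed window exists and emits $1$. These are $d$ distinct tosses, each identified before its bit is drawn. The probability of this event is at most $q^d$. Runs with $t_d\in\Sigma$ therefore contribute at most $|\Sigma|q^d$.

If $t_d\notin\Sigma$, then the $d$-th $\texttt{next}$ immediately follows a toss outside $\Sigma$ that emitted $1$. The actions depend only on $(\chi_t)_{t\in\Sigma}$, so this has probability at most $q$. □

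Since $q\le1/8$, Lemmas 6 and 7 with $M$ large give

$$N\Big(r+5,m,\frac\Delta{64}\Big)\ge\frac12\Big(\frac{\Delta m}{64d}\Big)^d.\tag{10}$$

### D.3 Choosing the Partitions

*Proof of Theorem 2.* The quantity $N$ is nonincreasing in $\epsilon$. It is nondecreasing in $n$, since unreachable states can be added.

For the first claim, take $r=n-5$ and $h=\lceil2\log_2r\rceil+2$. A block of size at least $h$ can be split in two in at least $2^{h-1}-1\ge r^2$ ways. Each partition arises from at most $\binom r2$ partitions by one split. So at most half of all partitions of $X$ have a block that large.

The remaining partitions have at most $(r+1)^h$ multisets of block sizes. Some multiset is therefore shared by $d+1$ partitions, where

$$d+1\ge\frac{B_r}{2(r+1)^h}\ge B_n\,n^{-O(\log n)}.$$

Number the blocks of each such partition in order of size. Let $f_j(x)$ be the block number of $x$ in the $j$-th partition, divided by $r$ and then centered. These functions are rearrangements of one another.

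Distinct partitions with equally many blocks cannot refine one another. So, for $i\ne j$, some block of partition $i$ contains two points at which $f_j$ differs by at least $1/r$. This gives Eq. 8 with $\Delta=1/(2r^3)$, and Eq. 10 proves the first claim.

For the second claim, let $h=\lfloor(n-5)/2\rfloor$ and $r=2h$. By Hoeffding's inequality, independent uniform vectors $u,u'\in\{-1,1\}^h$ satisfy $|u\cdot u'|>h/2$ with probability at most $2e^{-h/8}$. A union bound gives $\lfloor e^{h/16}\rfloor$ vectors $u_j$ with $|u_i\cdot u_j|\le h/2$ for all $i\ne j$.

Take $f_j=(u_j,-u_j)$. Then $\Pi_if_j=\langle f_i,f_j\rangle f_i$, so Eq. 8 holds with $\Delta=3/4$. Since $\Delta/64>1/100$, Eq. 10 applies. □

### D.4 A Passive Instance

*Proof of the lower bound in Theorem 3.* Let $d=\lfloor n/2\rfloor$, $m>40d$ and $q=40d/m$. Take $\gamma=1$ and $H=mM^d$, with $M$ large. The state consists of a static fair bit $y$ and a *height* in $\{0,\dots,d-1\}$.

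To define the height, take independent Bernoulli($q$) bits $\xi_1,\dots,\xi_{d-1}$ and count their initial run of ones. At each step, the bits $\xi_j,\dots,\xi_{d-1}$ are redrawn with probability $M^{j-d}$, these events being mutually exclusive for $1\le j<d$.

Such a redraw leaves a height below $j-1$ unchanged. It replaces any other height by $j-1$ plus a fresh run. The height is therefore a Markov chain, and at every time it equals $d-1$ with probability $q^{d-1}$.

The sensor reports the height. At height $d-1$ it also reveals $y$ with probability $q$. The action is a guess of $y$, rewarded when correct. Each scheduled observation reveals $y$ with probability $q^d$, and is otherwise uninformative about it. So

$$V^\Sigma\le\tfrac12+\tfrac12|\Sigma|q^d .$$

An adaptive policy observes at step 1. After seeing height $j-1$, it observes again $M^{d-j}$ steps later. During that interval, a redraw starting below index $j$ has probability $O(1/M)$. The chance that this happens in any of $m$ intervals is $o(1)$.

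Until it happens, the observed height never falls. Each observation has probability at least $q/2$ of showing a greater height or revealing $y$: for $j<d$, a redraw starting at $j$ occurs in the interval with probability at least $1-1/e$.

At most $d$ such advances are needed, and they take at most $2d/q=m/20$ further observations in expectation. By Markov's inequality, $y$ is learned within $m$ observations with probability at least $0.95-o(1)$. This takes at most $H/M$ steps, so $V^{(m)}\ge0.9$ for large $M$. For $\epsilon=0.1$ we conclude that $|\Sigma|\ge0.6\,(m/(40d))^d$. □

### D.5 Scope of the Bounds

The schedules must be allowed to be irregular. Suppose two fair bits are shown only at steps 1 and 2, respectively, and the reward thereafter is for guessing their parity. Two observations suffice. A periodic schedule that contains both steps, however, observes $H$ times.

The results concern worst-case growth in $m$. The constants in Theorem 1 are large, and the hard instances have very long horizons. Theorem 2 uses $2d+2$ actions; we have not determined the degree for a fixed number of actions, or the exact passive degree.
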